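\documentclass[fleqn,10pt]{article}

\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\eps}{\varepsilon}

\title{Quantum random access to classical data in $N^{\varepsilon}$ ordinary operations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many proposed quantum speedups assume that a classical table can be read in superposition at low cost. A circuit for such a query has size almost linear in the number $N$ of entries, and specialized hardware (QRAM) is usually considered the only way around this cost. We prove that ordinary gates suffice when the table is preprocessed. For every $\eps>0$, after polynomial preprocessing, an unlimited sequence of adaptive superposition queries can be answered exactly with $O(N^{\eps})$ operations per query. This count includes the quantum gates, the measurements, the classical computation and the replacement of every consumed resource state. Memory is addressed only classically, and idle memory is assumed to be free and noiseless. The algorithm follows a divide-and-conquer strategy in which one gate teleportation, with an outcome of $O(\log N)$ bits, reduces a query to a few queries on polynomially smaller tables. As applications, we obtain invertible amplitude encoding without entangled ancillas in $O(N^{\eps})$ operations per use, and Grover search of a stored database in $O(N^{1/2+\eps})$ operations per search.
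\end{abstract}

\section{Introduction}

A quantum algorithm for classical data must pay for every access to its input, and this payment can cancel the speedup~\cite{aaronson}. Araujo, Park, Petruccione and da Silva~\cite{araujo} considered an $N$-dimensional vector that is loaded many times. They moved part of the work to a preprocessing stage and spent $O(N)$ qubits to reach depth $O(\log^2 N)$, leaving the data entangled with ancillas. Later constructions removed this entanglement and reached depth $O(\log N)$~\cite{sun,rosenthal,zhangliyuan}. All of these circuits are shallow because they apply many gates at once. Each load still takes about $N$ gates. We ask whether preprocessing and additional space can reduce the total work of a load.

The operation behind this question is a coherent query to a table $f:\{0,1\}^n\to\{0,1\}$ with $N=2^n$ entries,
\begin{equation}
\ket{a}\ket{c}\longmapsto\ket{a}\ket{c\oplus f(a)}.
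\label{eq:query}
\end{equation}
It is the operation of a quantum random access memory (QRAM) with classical data~\cite{glm}, and amplitude encoding reduces to it. For most tables, a circuit for Eq.~\eqref{eq:query} that starts from blank ancillas needs $N^{1-o(1)}$ gates. It is commonly argued that every query must cost about this much unless the hardware routes the address autonomously: the controller must not learn the address, so it has to act on every memory cell. The same control effort could then run a competitive classical algorithm~\cite{jaquesrattew}.

Several methods reduce part of this cost; see Ref.~\cite{review} for a review. The number of non-Clifford gates can be lowered to $O(\sqrt N)$~\cite{lks}. Queries that are made simultaneously can share one circuit~\cite{beals,kretschmer,hkw}, but this does not help an algorithm in which each query depends on the previous one. Resource states can move work offline~\cite{hugginsmcclean,cesa}, but they are consumed and must be made again. For sequential queries, Huggins, Khattar and Wiebe~\cite{hkw} used mass-produced resource states to save a factor of almost two, and asked whether two is a fundamental limit. Dalzell et al.~\cite{dalzell} gave an adaptive teleportation protocol with polylogarithmic quantum cost. It needs a physical QRAM device, for which a passive design is now known~\cite{jain}, and it spends $\Omega(N)$ classical operations on every query.

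Here we show that, for every $\eps>0$, polynomial preprocessing reduces the cost of every subsequent query to
\begin{equation}
O(N^{\eps})\ \text{operations, classical and quantum together}
\label{eq:main}
\end{equation}
(Theorem~\ref{thm:main}). The queries are exact and leave no entangled ancillas. Their number is unlimited, because Eq.~\eqref{eq:main} includes the work of replacing the resource states. In the terminology of Kuperberg~\cite{kuperberg}, memory with classical access simulates quantum access to classical data, with polynomial space and overhead $N^{\eps}$. The result is asymptotic, since the degree of the preprocessing polynomial grows quickly as $\eps$ decreases. It also relies on a cost model in which idle qubits are free.

We use gate teleportation~\cite{gottesmanchuang} as in Refs.~\cite{hkw,dalzell}, and we produce the resource states in batches as in Ref.~\cite{hkw}, by the sorting method of Ref.~\cite{beals}. A teleportation applies the query up to a correction that depends on the measurement outcome. Our new ingredient is a resource state for which the outcome has only $O(\log N)$ bits, while the correction splits into a few polynomially smaller tables (Lemma~\ref{lem:split}). The recursion then ends after a constant number of levels, so every correction that might occur can be prepared in advance. The construction borrows two classical ideas. The first is the finite-difference identity used in private information retrieval~\cite{cgks}, with masks short enough for all answers to be tabulated~\cite{bim,henzingerragavan}. The second is to draw many masks from nearly disjoint parts of one short string, as in the Nisan--Wigderson generator~\cite{nw}. Private information retrieval has been adapted before to quantum protocols with one honest server~\cite{legall,kllr}, where the goal was to save communication.

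Section~\ref{sec:teleport} fixes the cost model and reviews the teleportation of a query. Section~\ref{sec:dc} develops the algorithm, proves the main result and gives two applications. Section~\ref{sec:discussion} discusses the limitations and open questions, and Section~\ref{sec:methods} supplies two standard constructions used in the proof.

\section{Teleportation of table queries}
\label{sec:teleport}

We consider a classical random access machine that controls a collection of qubits. An \emph{operation} is either one step of the classical machine, or one gate from $\{X,Z,H,\mathrm{CNOT},\mathrm{Toffoli}\}$, one computational-basis measurement or one reset. A quantum operation acts on qubits whose indices are held in classical registers. These indices may depend on earlier measurement outcomes, but they are never in superposition. Operations are noiseless, and bits and qubits that are not addressed keep their state at no cost. This is the gate-count model with passive memory of Ref.~\cite{jaquesschanck}, with all classical work included. Classical words have length logarithmic in the memory size, so charging for each bit would change our bounds only by logarithmic factors.

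Sums of table values are taken in $\F=\{0,1\}$. For a table $g$, define the phase query
\begin{equation}
D_g\ket{a}=(-1)^{g(a)}\ket{a}.
\end{equation}
It is enough to implement phase queries. Indeed, Eq.~\eqref{eq:query} is the phase query for the $2N$-entry table $(a,c)\mapsto c\,f(a)$, conjugated by a Hadamard gate on $c$. A stored table on $\ell$ bits can be applied \emph{directly} in $O(\ell 2^{\ell})$ operations, with one multi-controlled sign flip for each nonzero entry.

For a function $G:\F^k\to\F$, let
\begin{equation}
\ket{\psi_G}=2^{-k/2}\sum_{y\in\F^k}(-1)^{G(y)}\ket{y}.
\end{equation}
Suppose that we add a string $s(a)$, computed from the address, to a register in this state, and then measure the register. The outcome $m$ acts on the address as
\begin{equation}
\ket{a}\longmapsto 2^{-k/2}(-1)^{G(m+s(a))}\ket{a}.
\label{eq:teleport}
\end{equation}
This operator is a multiple of a unitary. Hence $m$ is uniformly distributed, and no coherence is lost, even if the address is entangled with other registers. To complete $D_f$, it remains to apply the phase query for the \emph{correction} $a\mapsto f(a)+G(m+s(a))$.

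References~\cite{hkw,dalzell} take $G=f$ and $s(a)=a$; the first attributes its resource state to Gidney. The correction $f(a)+f(a+m)$ is determined by $N/2$ entries when $m\neq0$, and its degree as a polynomial over $\F$ is smaller than that of $f$. Dalzell et al.\ teleport the correction in turn, and after $n$ rounds only a global sign remains. The state needed in each round depends on all earlier outcomes. Computing its table on demand takes time $\Omega(N)$, and preparing the states for all sequences of outcomes takes space $N^{\Theta(\log N)}$. To obtain polynomial space, we will keep the outcomes $O(n)$ bits long and reduce the number of rounds to a constant.

\section{Divide-and-conquer querying of data}
\label{sec:dc}

We split the address as $a=(x,z)$, where $z=(z_1,\dots,z_d)$ consists of $d$ blocks of $b$ bits. The part $z$ will be a small fraction of the address. The aim is a correction that is a sum of tables, each of which ignores a third of the blocks of $z$.

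Let $V=\F^{2^b}$, with standard basis vectors $e_\beta$ indexed by $\beta\in\{0,1\}^b$. For a table $g$ and each value of $x$, let $F_x:V^d\to\F$ be the multilinear form defined by
\begin{equation}
F_x(e_{z_1},\dots,e_{z_d})=g(x,z).
\label{eq:form}
\end{equation}
We give each $x$ a codeword $C(x)=(C_1(x),\dots,C_d(x))$ over an alphabet $\Sigma$. The resource register holds a string $y$ with one vector $y_{j,\sigma}\in V$ for each position $j\in[d]=\{1,\dots,d\}$ and each symbol $\sigma\in\Sigma$. The \emph{mask} of $x$ in $y$ is the list $(y_{1,C_1(x)},\dots,y_{d,C_d(x)})$. The shift adds the blocks of $z$ to this mask:
\begin{equation}
s(x,z)_{j,\sigma}=
\begin{cases}
e_{z_j} & \text{if } \sigma=C_j(x),\\
0 & \text{otherwise.}
\end{cases}
\label{eq:shift}
\end{equation}

As an example, take $d=3$ and suppose that different codewords agree in at most one position. Let $G(y)$ be the sum, over all $x'$, of $F_{x'}$ evaluated at the mask of $x'$. If the mask of $x$ in $m$ is $(u_1,u_2,u_3)$, then the term $x'=x$ of $G(m+s(x,z))$ is
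\begin{equation*}
F_x(u_1+e_{z_1},\,u_2+e_{z_2},\,u_3+e_{z_3}).
\end{equation*}
It expands into $g(x,z)$ and seven other terms, each of which ignores some block of $z$. A term with $x'\neq x$ sees the shift in at most one position, so it depends on at most one block. The correction is therefore a sum of three smaller tables. However, codewords of length three need a large alphabet, which makes $m$ too long. We will take $d$ proportional to $n$, so that the alphabet has constant size. To make every term ignore many blocks, we let the resource state depend on $z$.

\subsection{Splitting the correction}
\label{sec:split}

Fix an integer $b\ge2$, and set
\begin{equation}
t=\lceil n/b^2\rceil,\qquad d=3t,\qquad \rho=b^2+3,\qquad \Sigma=\F^{\rho},\qquad k=d\,2^{\rho+b}.
\label{eq:parameters}
\end{equation}
The strings $y$ and $m$ have $k$ bits, and $k=O(n)$ for fixed $b$. Section~\ref{sec:methods} constructs an $\F$-linear map $C:\F^n\to\Sigma^d$ such that the set $A(x,x')=\{j: C_j(x)=C_j(x')\}$ satisfies
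\begin{equation}
|A(x,x')|\le t\qquad\text{for all } x\neq x'.
\label{eq:code}
\end{equation}
Arguments of $C$ with fewer than $n$ bits are padded with zeros.

Let $g$ be a table on $\ell$ bits, where $bd<\ell\le n$. Let $z$ be the last $bd$ bits of the address, and let $x$ be the rest. For a set $J\subseteq[d]$, write $1_J(j)$ for its indicator and define
\begin{equation}
\Phi(y;x',J,z)=F_{x'}\bigl(y_{1,C_1(x')}+1_J(1)\,e_{z_1},\ \dots,\ y_{d,C_d(x')}+1_J(d)\,e_{z_d}\bigr).
\label{eq:phi}
\end{equation}
This quantity depends on $z$ only through the blocks $z_J=(z_j)_{j\in J}$.

We need two identities. First, sum Eq.~\eqref{eq:phi} over all $J$. The argument in position $j$ then takes two values whose sum is $e_{z_j}$. Multilinearity and Eq.~\eqref{eq:form} give, for every $m$,
\begin{equation}
\sum_{J\subseteq[d]}\Phi(m;x,J,z)=g(x,z).
\label{eq:difference}
\end{equation}
Second, the shift $s(x,z)$ adds $e_{z_j}$ to the mask of $x'$ exactly in the positions $j\in A(x,x')$. With $\triangle$ denoting symmetric difference, this means that
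\begin{equation}
\Phi\bigl(m+s(x,z);x',L,z\bigr)=\Phi\bigl(m;x',L\,\triangle\,A(x,x'),z\bigr).
\label{eq:move}
\end{equation}

For each $z$, we define the function of the resource state as
\begin{equation}
G_z(y)=\sum_{x'}\ \sum_{L\subseteq[d],\ |L|<t}\Phi(y;x',L,z).
\label{eq:G}
\end{equation}
It does not depend on $x$. We evaluate it at $y=m+s(x,z)$ using Eq.~\eqref{eq:move}. For $x'=x$ we have $A(x,x)=[d]$, so $L\triangle A(x,x)$ is the complement of $L$ and ranges over all sets of size greater than $2t$. Thus
\begin{equation}
G_z\bigl(m+s(x,z)\bigr)=\sum_{|J|>2t}\Phi(m;x,J,z)+\sum_{x'\neq x}\ \sum_{|L|<t}\Phi\bigl(m;x',L\triangle A(x,x'),z\bigr).
\end{equation}
Adding Eq.~\eqref{eq:difference} cancels the large sets, and the correction is
\begin{equation}
g(x,z)+G_z\bigl(m+s(x,z)\bigr)=\sum_{|J|\le 2t}\Phi(m;x,J,z)+\sum_{x'\neq x}\ \sum_{|L|<t}\Phi\bigl(m;x',L\triangle A(x,x'),z\bigr).
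\label{eq:correction}
\end{equation}
By Eq.~\eqref{eq:code}, every set $L\triangle A(x,x')$ in the last sum has fewer than $2t$ elements. Hence each term on the right has the form $\Phi(m;x',J,z)$, where $|J|\le2t$ and $J$ does not depend on $z$. Extend each such $J$ to a set $W$ of size exactly $2t$ by adding the smallest missing indices. Let $H_{m,W}$ be the sum of the terms whose set extends to $W$. For fixed $m$, it is a function of $x$ and $z_W$ alone. We have proved the following.

\begin{lemma}
\label{lem:split}
Let $g$ be a table on $\ell$ bits with $bd<\ell\le n$, and let $G_z$ be given by Eq.~\eqref{eq:G}. For every $m\in\F^k$ there are tables $H_{m,W}$ on $\ell-tb$ bits, indexed by the sets $W\subseteq[d]$ of size $2t$, such that
\begin{equation*}
g(x,z)=G_z\bigl(m+s(x,z)\bigr)+\sum_{|W|=2t}H_{m,W}(x,z_W)\qquad\text{for all } (x,z).
\end{equation*}
\end{lemma}

There are at most $2^{3t}$ subproblems, and each is smaller than $g$ by a factor $2^{tb}$. For large $b$, the number of subproblems is therefore a small power of the reduction in size.

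\subsection{Selecting a resource state}
\label{sec:select}

Lemma~\ref{lem:split} calls for the state $\ket{\psi_{G_z}}$, where $z$ is in superposition. We select it with controlled swaps, as in Ref.~\cite{araujo}. The registers that are not selected become entangled with $z$. We remove this entanglement by a measurement followed by a sign correction, in the manner of measurement-based uncomputation~\cite{berry}.

Let $K=2^{bd}$. For every $u\in\{0,1\}^{bd}$, take a register $\mathsf R_u$ in the state $\ket{\psi_{G_u}}$. Prepare one more register $\mathsf Y$ in the state $\ket{+}^{\otimes k}$. For each $u$, compute a flag for the condition $z=u$, swap $\mathsf Y$ with $\mathsf R_u$ under its control, and uncompute the flag. The basis state $\ket z$ now appears as
\begin{equation}
\ket{z}\,\ket{\psi_{G_z}}_{\mathsf Y}\,\ket{+}^{\otimes k}_{\mathsf R_z}\bigotimes_{u\neq z}\ket{\psi_{G_u}}_{\mathsf R_u}.
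\end{equation}
Measure all registers $\mathsf R_u$ in the computational basis. The outcomes $(y_u)_u$ multiply $\ket z\ket{\psi_{G_z}}$ by
\begin{equation}
2^{-kK/2}(-1)^{\sum_{u\neq z}G_u(y_u)}=\Bigl[2^{-kK/2}(-1)^{\sum_{u}G_u(y_u)}\Bigr]\,(-1)^{G_z(y_z)}.
\end{equation}
The factor in brackets does not depend on $z$. The controller reads the $K$ bits $G_u(y_u)$ from classical memory and applies the table $u\mapsto G_u(y_u)$ directly to $z$. This cancels the last sign, and gives the next lemma.

\begin{lemma}
\label{lem:select}
Given one copy of each state $\ket{\psi_{G_u}}$ and the stored values of the functions $G_u$, the map $\ket z\mapsto\ket z\ket{\psi_{G_z}}$ can be implemented in $O(2^{bd}(k+bd))$ operations. For every measurement outcome, the operator applied is a scalar multiple of this map.
\end{lemma}

\subsection{The recursion}
\label{sec:recursion}

Algorithm~\ref{alg:dc} combines the two lemmas. Function \texttt{build} runs once, on the table $f$. It creates a tree with one child for every outcome $m$ and every set $W$. Function \texttt{query} runs on the root for each query, and it visits only the children that belong to the observed outcomes. The parameters in Eq.~\eqref{eq:parameters} are the same at all levels.

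\begin{algorithm}[t]
\SetKwFunction{build}{build}
\SetKwFunction{query}{query}
\SetKwProg{Fn}{}{:}{}
\Fn{\build{table $g$ on $\ell$ bits}}{
  create a node $\nu$ and store $g_\nu=g$\\
  \If{$\ell>bd$}{
    store the values $G^{\nu}_z(y)$ of Eq.~\eqref{eq:G} for all $z$ and $y$\\
    \ForEach{$m\in\F^k$ and $W\subseteq[d]$ with $|W|=2t$}{
      child$(\nu,m,W)$ = \build{$H_{m,W}$}\\
    }
  }
  \KwRet $\nu$
}
\BlankLine
\Fn{\query{node $\nu$, register $\mathsf A$ of $\ell$ qubits}}{
  \eIf{$\ell\le bd$}{
    apply $g_\nu$ directly to $\mathsf A$\\
  }{
    split $\mathsf A$ into $(x,z)$, where $z$ is the last $bd$ qubits\\
    take one stored copy of $\ket{\psi_{G^\nu_u}}$ for each $u\in\{0,1\}^{bd}$\\
    put $\ket{\psi_{G^\nu_z}}$ in a register $\mathsf Y$ by Lemma~\ref{lem:select}\\
    add $s(x,z)$ to $\mathsf Y$ and measure $\mathsf Y$, obtaining $m$\label{line:measure}\\
    \ForEach{$W\subseteq[d]$ with $|W|=2t$}{
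      \query{\textnormal{child}$(\nu,m,W)$, the qubits $(x,z_W)$}\\
    }
  }
}
\caption{Divide-and-conquer phase query}
\label{alg:dc}
\end{algorithm}

We claim that, for every sequence of outcomes, a call at node $\nu$ applies a scalar multiple of $D_{g_\nu}$. This is immediate at a leaf. At an internal node, Lemma~\ref{lem:select} and Eq.~\eqref{eq:teleport} show that the steps up to line~\ref{line:measure} multiply $\ket{x,z}$ by $(-1)^{G^\nu_z(m+s(x,z))}$, times a scalar that does not depend on $(x,z)$. By induction, the recursive calls contribute the signs $(-1)^{H_{m,W}(x,z_W)}$, again up to such scalars. By Lemma~\ref{lem:split}, the product of all these signs is $(-1)^{g_\nu(x,z)}$. This proves the claim. Every Kraus operator of the call at the root is thus proportional to $D_f$, so the call implements exactly the unitary channel of $D_f$. The stored states that were not taken are untouched.

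Let $h$ be the height of the tree. Each level removes $tb\ge n/b$ address bits, and at least one bit remains at the leaves. Therefore
\begin{equation}
h\,t\,b<n\qquad\text{and}\qquad h<b.
\label{eq:height}
\end{equation}
A node is specified by its path, which consists of fewer than $b$ pairs $(m,W)$ of $k+d$ bits each. We pad paths with zeros, which is unambiguous because $W$ is never empty. All values $G^\nu_z(y)$ then fit in one array indexed by
\begin{equation}
w=b(k+d)+n+k=2^{O(b^2)}\,n
\label{eq:w}
\end{equation}
bits, with zeros at the unused indices. The tables $g_\nu$ fit in a second array of this size. Each entry is computed from the table of its node or of its parent, by Eq.~\eqref{eq:G} or Eq.~\eqref{eq:correction}, in $2^{O(w)}$ operations. The code $C$ is found within the same bound. Hence \texttt{build} takes $2^{O(w)}$ operations.

A query makes at most $2^d$ recursive calls at each internal node. By Eq.~\eqref{eq:height}, it visits at most $2\cdot2^{dh}\le 2N^{3/b}$ nodes, all distinct. To add $s(x,z)$ to $\mathsf Y$, we compute $C(x)$ with at most $n\rho d$ CNOT gates, flip the qubit $(j,\sigma,\beta)$ of $\mathsf Y$ when $C_j(x)=\sigma$ and $z_j=\beta$, and uncompute $C(x)$. This takes $\poly(w)$ operations. Every visited node, including a leaf, therefore costs at most $2^{bd}\poly(w)$ operations and consumes at most $2^{bd}$ states. Since $bd=3b\lceil n/b^2\rceil\le 3n/b+3b$, one query consumes at most
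\begin{equation}
R=2\cdot 8^{b}\,N^{6/b}
\label{eq:R}
\end{equation}
states, with distinct labels $(\nu,u)$, and takes $R\poly(w)$ operations.

\subsection{Replacing the consumed states}
\label{sec:refill}

It remains to supply the resource states. They are expensive to make one at a time. They do not depend on the addresses being queried, however, so they can be made in parallel even though the queries are sequential.

Write the array of resource functions as $G(\tau,y)$, where $\tau$ is a label and $(\tau,y)$ has $w$ bits, and put $S=2^w$. Section~\ref{sec:methods} shows that, for any list of $M$ labels, the $M$ corresponding states can be prepared exactly in
\begin{equation}
(M+S)\poly(w+\log M)\ \text{operations.}
\label{eq:batch}
\end{equation}
We keep two banks, each with $S$ numbered copies of the state for every label. There are at most $S$ labels, so filling both banks takes $2^{O(w)}$ operations.

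The queries are grouped into periods of $S$ queries, and the periods use the two banks alternately. The $i$-th query of a period takes copy number $i$ of each state it needs, and records the labels taken. A query uses a label at most once, so the copy is always present. At the end of the period, the record lists at most $S\min(R,S)$ empty registers. By Eq.~\eqref{eq:batch}, resetting and refilling them takes $SR\poly(w)$ operations. During the next period, while the other bank is in use, we perform a fraction $1/S$ of these operations after each query. They act on separate qubits and do not disturb the queries. The bank is thus full when it is needed again. We record this in a form that does not depend on the particular array.

\begin{lemma}
\label{lem:stock}
Suppose that the resource states are specified by a stored array $G(\tau,y)$ with $w$-bit indices, and that each query consumes at most $R\ge1$ states, with distinct labels. After $2^{O(w)}$ initial operations, and with $2^{O(w)}$ bits and qubits of memory, an unlimited number of queries can be supplied at an additional cost of $R\poly(w)$ operations each.
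\end{lemma}

Applying Lemma~\ref{lem:stock} to Algorithm~\ref{alg:dc}, with Eqs.~\eqref{eq:w} and~\eqref{eq:R}, gives preprocessing cost $2^{O(w)}=N^{2^{O(b^2)}}$. The cost of a query is $R\poly(w)=2^{O(b^2)}N^{6/b}\poly(n)$. The choice $b=\lfloor 6/\eps\rfloor+1$ makes $6/b<\eps$ and completes the proof of our main result.

\begin{theorem}
\label{thm:main}
For every $0<\eps\le1$ there is a constant $\kappa=2^{O(1/\eps^2)}$ with the following property. Any table $f$ of $N=2^n$ bits can be preprocessed with $O(N^{\kappa})$ operations into $O(N^{\kappa})$ bits and qubits of memory, after which an unlimited sequence of queries of the form~\eqref{eq:query} can be answered with $O(N^{\eps})$ operations each, in the worst case. Every query implements Eq.~\eqref{eq:query} exactly on an arbitrary input, which may depend on earlier queries and be entangled with other registers.
\end{theorem}

\subsection{Exchange between memory and query cost}

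Table~\ref{tab:comp} compares Theorem~\ref{thm:main} with earlier methods and with two other choices of memory size, which we now derive.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|l|}\hline
Method & Quantum operations & Classical operations & Additional resource\\ \hline
Lookup circuit~\cite{lks} & $\tilde O(N)$ & $\tilde O(N)$ & ancillas\\
Stored resource states~\cite{hkw} & about half of the above & $\tilde O(N)$ & stored states\\
Adaptive teleportation~\cite{dalzell} & $\poly(\log N)$ & $\tilde O(N)$ & physical QRAM device\\ \hline
Corollary~\ref{cor:linear} & $O(N^{1-\delta})$ & $O(N^{1-\delta})$ & memory $O(N^{1+\alpha})$\\
Theorem~\ref{thm:main} & $O(N^{\eps})$ & $O(N^{\eps})$ & memory $\poly(N)$\\
Corollary~\ref{cor:polylog} & $\poly(\log N)$ & $\poly(\log N)$ & memory $N^{O(\log N)}$\\ \hline
\end{tabular}
\caption{Cost of each query in a long adaptive sequence. The notation $\tilde O$ hides logarithmic factors. In the last three rows, the one-time preprocessing obeys the same bound as the memory. Reference~\cite{dalzell} also tolerates noise in its device, which we do not address.}
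\label{tab:comp}
\end{table}

A polynomial saving survives when the memory is almost linear. Let $\kappa\ge1$ be the constant of Theorem~\ref{thm:main} for $\eps=1/2$, and let $0<\alpha\le1$. Divide the table into $N/P$ parts of size $P=2^{\lfloor\alpha n/(2\kappa)\rfloor}$, and write an address as $(i,u)$, where $i$ names the part. For each $i$, preprocess the table $(c,u)\mapsto c\,f(i,u)$. To apply $D_f$, go through all parts. For each one, compute a flag $c$ that says whether the address lies in it, make the phase query on $(c,u)$, and uncompute the flag. This costs $(N/P)\sqrt P\poly(n)=N^{1-\alpha/(4\kappa)}\poly(n)$ operations. Preprocessing one part costs $O(P^\kappa)=O(N^{\alpha/2})$, and changing an entry of $f$ only requires rebuilding its part. Taking $\delta=\alpha/(5\kappa)$ gives the following.

\begin{corollary}
\label{cor:linear}
For every $\alpha>0$ there is a $\delta>0$ such that, with $O(N^{1+\alpha})$ preprocessing and memory, each exact query takes $O(N^{1-\delta})$ operations and each classical update of an entry takes $O(N^{\alpha})$ operations.
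\end{corollary}

At the other extreme, Lemma~\ref{lem:stock} applies directly to the protocol of Dalzell et al.\ reviewed in Section~\ref{sec:teleport}. A label is then a sequence of fewer than $n$ outcomes of $n$ bits each, so $w=O(n^2)$. A query consumes $n$ states with distinct labels and takes $\poly(n)$ operations.

\begin{corollary}
\label{cor:polylog}
With $N^{O(\log N)}$ preprocessing and memory, each exact query takes $\poly(\log N)$ operations.
\end{corollary}

All three bounds depend on letting the measurement outcomes decide which memory is used. Suppose instead that the first query always acts within one fixed set of $q$ bits and qubits of the preprocessed memory. The state of these cells determines any chosen entry $f(a)$ with certainty. The states for different tables then have orthogonal supports, so $q\ge N$. This is the exact case of Nayak's bound~\cite{nayak}, and it confirms the usual intuition for a fixed circuit. In Algorithm~\ref{alg:dc}, the set of cells used is random, and its distribution does not depend on the address. The controller can therefore ignore almost all of the memory without learning anything about the query.

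\subsection{Example applications}

\subsubsection{Amplitude encoding without entangled ancillas}

We return to the task of Ref.~\cite{araujo}, and here we also count a one-qubit rotation as one operation. For a unit vector $v\in\mathbb C^N$, the state $\ket v=\sum_a v_a\ket a$ is prepared from $\ket{0}^{\otimes n}$ by $n+1$ layers~\cite{mottonen}. Layer $j\le n$ applies to qubit $j$ an $R_y$ rotation whose angle depends on the first $j-1$ qubits. The last layer applies a phase that depends on all $n$ qubits. Round every angle down to a multiple of $2\pi 2^{-p}$, where $p=\lceil\log_2(2\pi(n+1)/\eta)\rceil$. Each layer changes by at most $2\pi2^{-p}$ in operator norm, so the resulting unitary $U$ prepares $\ket v$ with error at most $\eta$.

For each layer, the $p$ binary digits of the angles form $p$ tables, which we pad to $N$ entries and preprocess. As in Ref.~\cite{lks}, a layer is implemented by reading the digits into ancillas, applying $p$ rotations controlled by them, and erasing the digits with $p$ further queries. The ancillas return exactly to zero. Reversing the layers and the rotations gives $U^\dagger$, and adding a control to the rotations gives the controlled versions. Each of these circuits uses $2p(n+1)$ queries and $O(pn)$ other gates. We answer the queries by Theorem~\ref{thm:main} with $\eps/2$ in place of $\eps$.

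\begin{corollary}
\label{cor:load}
Fix $\eps>0$. For every unit vector $v\in\mathbb C^N$ and every $0<\eta\le1/2$, there is an $n$-qubit unitary $U$ with $\|U\ket{0}^{\otimes n}-\ket v\|\le\eta$ and the following property. After the rounded angles are preprocessed with $\poly(N)\log(1/\eta)$ operations, each use of $U$, of $U^\dagger$ or of their controlled versions takes $O(N^{\eps}\log(1/\eta))$ operations and leaves no entangled ancillas.
\end{corollary}

Because the inverse is available, this loader can be used inside amplitude amplification and amplitude estimation.

\subsubsection{Search in a stored database}

Consider a database of $N$ records of $\lambda$ bits each. A predicate on records is supplied after the preprocessing, as a reversible circuit with $\gamma$ gates, and the task is to find a record that satisfies it. Grover's algorithm uses $O(\sqrt N)$ sequential iterations~\cite{grover,bbht}. With lookup circuits, a single iteration already costs about as much as reading the whole database. With Theorem~\ref{thm:main}, an iteration reads a record with $\lambda$ queries, applies the predicate as a sign, erases the record with $\lambda$ further queries, and reflects with $O(n)$ gates.

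\begin{corollary}
\label{cor:search}
Fix $\eps>0$. After $\lambda\poly(N)$ preprocessing that does not depend on the predicates, each search takes $O\bigl(\sqrt N(\lambda N^{\eps}+\gamma)\bigr)$ operations and finds a satisfying record with probability at least $2/3$ if one exists.
\end{corollary}

Suppose that the records are distinct and the predicate is used as a black box. Then no preprocessing can avoid $\Omega(N)$ evaluations for a classical algorithm, or $\Omega(\sqrt N)$ evaluations for a quantum algorithm~\cite{bbbv}. For polylogarithmic $\lambda$ and $\gamma$, Corollary~\ref{cor:search} thus recovers the full quadratic speedup up to an arbitrarily small power of $N$, with the access to the data included in the count.

\section{Discussion}
\label{sec:discussion}

The near-linear size of a lookup circuit does not have to be paid on every query. After polynomial preprocessing, ordinary gates and classically addressed memory answer each coherent query with $O(N^\eps)$ operations. The factor of two obtained in Ref.~\cite{hkw} is therefore not a limit, and the linear classical update of Ref.~\cite{dalzell} is not inherent in adaptive teleportation when resource states can be stored. The exchange of space for depth proposed in Ref.~\cite{araujo} extends to an exchange of space for total work.

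The result has three limitations. First, the exponent $\kappa$ is far too large for practical use. A computation with $T$ queries costs $O(N^\kappa+TN^\eps)$ in total, so the full saving needs a table that is reused very often. With fewer queries, Corollary~\ref{cor:linear} still lowers the exponent, but only slightly. Second, we count operations on noiseless qubits with unrestricted connectivity. If every stored qubit must be actively corrected at every time step, the construction gives no advantage, and the opportunity-cost arguments of Ref.~\cite{jaquesrattew} continue to apply. Our result shows that, for a table that is reused often, these arguments have to rest on the cost of the memory itself, since the number of gates per query can be small. Third, the data are classical. We do not simulate random access to a memory that is itself in superposition.

Several questions remain. Can preprocessing $N^{1+o(1)}$ be combined with query cost $N^{o(1)}$? This would remove the QRAM assumption, at no loss in the exponent, from algorithms that build a large classical table and then search it. Is polylogarithmic query cost possible with polynomial memory? Finally, does a similar simulation exist for quantum data, or do coherent writes force a polynomial cost per access?

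\section{Methods}
\label{sec:methods}

\paragraph{The code.}
We obtain the map $C$ of Eq.~\eqref{eq:code} by the greedy Gilbert--Varshamov argument. Let $\mathcal B\subseteq\Sigma^d$ be the set of words with at least $t+1$ zero symbols. Choosing $t+1$ zero positions and then the other symbols gives $|\mathcal B|\le2^{3t}\,2^{\rho(d-t-1)}$. For $i=1,\dots,n$, choose a word $c_i$ outside the set $\mathcal B+\operatorname{span}_{\F}(c_1,\dots,c_{i-1})$. Such a word exists, because $\rho t=(b^2+3)t\ge n+3t$, and so this set has at most
\begin{equation*}
2^{\,n-1+3t+\rho(d-t-1)}<2^{\rho d}
\end{equation*}
elements. Define $C(x)=\sum_i x_ic_i$. If $x\neq0$ and $i$ is the last index with $x_i=1$, then $C(x)$ lies in $c_i+\operatorname{span}_{\F}(c_1,\dots,c_{i-1})$, and hence outside $\mathcal B$. For $x\neq x'$, the word $C(x)+C(x')=C(x+x')$ therefore has at most $t$ zero symbols, which is Eq.~\eqref{eq:code}. Exhaustive search finds the words $c_i$ in $2^{O(\rho d)}$ operations, and $\rho d\le k\le w$.

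\paragraph{Preparation in batches.}
We prove Eq.~\eqref{eq:batch} with the sorting technique of Beals et al.~\cite{beals}. Regard the indices of the array $G$ as the integers $0,\dots,S-1$. Given $M$ registers of $w$ qubits, we first implement
\begin{equation}
\ket{a_1,\dots,a_M}\longmapsto(-1)^{G(a_1)+\dots+G(a_M)}\ket{a_1,\dots,a_M}.
\label{eq:parallel}
\end{equation}
We use records of the form (key, flag, value). Extend each input register to a request record $(a_i,1,0)$. For each index $a$, write into ancillas a table record $(a,\,0,\,G(a)+G(a-1))$, where $G(-1)=0$. Add records $(0,0,0)$ until the total number $Q$ is a power of two, so that $Q\le2(M+S)$.

Sort the records by (key, flag) with Batcher's network~\cite{batcher}. It has $O(Q\log^2Q)$ comparators, at positions that are generated classically in $\poly(\log Q)$ steps each. A comparator writes the result of its comparison into a fresh ancilla and swaps the two records under its control. This is reversible and takes $O(w)$ gates. Next, apply a CNOT from each value bit to the following one, in order, so that every value is replaced by the sum of the values up to its position.

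The table records that precede a request with key $a$ are exactly those with keys $0,\dots,a$. Their original values sum to $G(a)$, and all other records started with value zero. Hence the request now has value $G(a)$. A controlled-$Z$ gate between the flag and the value of every record produces the sign in Eq.~\eqref{eq:parallel}. We then undo the CNOT gates, the sorting and the creation of the records, which returns all ancillas to zero. The total number of operations and of ancillas is $(M+S)\poly(w+\log M)$.

To prepare the resource states with labels $\tau_1,\dots,\tau_M$, apply Eq.~\eqref{eq:parallel} to registers initialized as $\ket{\tau_i}\ket{+}^{\otimes k}$. The result is $\bigotimes_i\ket{\tau_i}\ket{\psi_{G(\tau_i,\cdot)}}$, and the labels, which are classical, are then reset.

\end{document}
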